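\documentclass[10pt,onecolumn,twoside]{article}

\usepackage{amsmath,amssymb,amsthm,bm,mathtools,cite,fullpage}
\usepackage[hidelinks]{hyperref}

\def\defn{\,\coloneqq\,}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\xb{{\bm{x}}}
\def\yb{{\bm{y}}}
\def\zb{{\bm{z}}}
\def\eb{{\bm{e}}}
\def\ub{{\bm{u}}}
\def\vb{{\bm{v}}}
\def\wb{{\bm{w}}}
\def\db{{\bm{d}}}
\def\pb{{\bm{p}}}
\def\rb{{\bm{r}}}
\def\nb{{\bm{n}}}
\def\xib{{\bm{\xi}}}
\def\xhat{{\widehat{\bm{x}}}}
\def\uhat{{\widehat{\bm{u}}}}
\def\zbar{{\overline{\bm{z}}}}
\def\Hb{{\mathbf{H}}}
\def\Ib{{\mathbf{I}}}
\def\Mb{{\mathbf{M}}}
\def\Ob{{\mathbf{O}}}
\def\Pib{{\bm{\Pi}}}
\def\D{{\mathsf{D}}}
\def\T{{\mathsf{T}}}
\def\Map{{\mathsf{S}}}
\def\Ncal{\mathcal{N}}
\def\mmse{\mathsf{mmse}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Provable Suboptimality of Plug-and-Play ISTA\\with Exact MMSE Denoisers}
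\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu et al.\ proved that plug-and-play ISTA (PnP-ISTA) converges when it uses the \emph{minimum mean squared error (MMSE)} denoiser of the true prior. In their simulations it was less accurate than approximate message passing (GAMP) and more accurate than LASSO. We analyze both comparisons for i.i.d.\ signals and large Gaussian matrices, with step-sizes bounded away from zero and infinity. The first comparison is a general law. For every non-Gaussian prior of finite variance, at any positive noise level where GAMP is Bayes optimal, a fixed point can attain the Bayes risk at only one step-size, and this step-size is too large for the convergence theorem. The second comparison can be reversed by an unbounded factor. For a class of sparse priors with a small gap around zero, PnP-ISTA with a fixed denoiser and a standard initialization has an error floor, even without noise. The floor is present at every measurement rate between the sparsity and one, and is uniform in the denoiser strength and the number of iterations. For the Bernoulli-Gaussian prior, we show that settling at error $\varepsilon$ from zero takes $\exp(\varepsilon^{-\Omega(1)})$ iterations, provided that the iterations are subject to exponentially small Gaussian rounding errors.
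\end{abstract}

\section{Introduction}

Consider the problem of estimating $\xb \in \R^n$ from
\begin{equation}
\label{Eq:Model}
\yb = \Hb\xb + \eb \;,
\end{equation}
where $\Hb \in \R^{m\times n}$ is known and $\eb$ is additive white Gaussian noise (AWGN). \emph{Plug-and-play priors (PnP)}~\cite{Venkatakrishnan2013} combine the data-fidelity term $g(\ub) = \frac12\|\yb-\Hb\ub\|^2$ with a denoiser $\D_\sigma$ of strength $\sigma>0$. The variant based on the \emph{iterative shrinkage/thresholding algorithm (ISTA)}, with step-size $\gamma>0$, is
\begin{subequations}
\label{Eq:PnP}
\begin{align}
\zb^t &= \xb^{t-1}-\gamma\nabla g(\xb^{t-1})\\
\xb^t &= \D_\sigma(\zb^t)\;.
\end{align}
\end{subequations}
We write $\xb^t = \Map_{\sigma,\gamma}(\xb^{t-1})$. If the entries of $\xb$ are i.i.d.\ with law $P$, the best AWGN denoiser applies to each entry the function
\begin{equation}
\label{Eq:MMSE}
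\D_\sigma(z) = \E[X \,|\, X+\sigma W = z] \quad\text{where}\quad X\sim P,\quad W\sim\Ncal(0,1)\;,
\end{equation}
with $X$ and $W$ independent.

Building on Gribonval's proximal representation of MMSE estimators~\cite{Gribonval2011}, Xu et al.~\cite{Xu2020} showed that~\eqref{Eq:PnP} with the denoiser~\eqref{Eq:MMSE} is a descent method whenever $\gamma\le 1/L$, where $L=\|\Hb\|^2$. Their theorem does not address the accuracy of the result. Their experiments, on Bernoulli-Gaussian signals at an input SNR of 20 dB, placed PnP-ISTA between LASSO and \emph{generalized approximate message passing (GAMP)}~\cite{Donoho2009,Rangan2011}. They attributed the loss relative to GAMP to the non-Gaussian errors inside the iterations. Kamilov and Mansour had reported a similar loss for learned nonlinearities~\cite{Kamilov2016}.

Later work on PnP has produced upper bounds on the recovery error~\cite{Liu2021,Wolf2026} and relaxed iterations that allow larger step-sizes~\cite{Hurault2023}. Hurault~\cite{Hurault2026} proved convergence for decreasing $\sigma$ and found experimentally that a fixed $\sigma$ gives worse solutions, leaving the explanation open. The closest lower bounds are those of Celentano and Montanari~\cite{Celentano2022}, extended to rotationally invariant matrices in~\cite{Tan2026}. They concern \emph{convex} regularizers, so they do not cover expansive denoisers, such as the MMSE denoisers of sparse priors.

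This paper proves lower bounds that need no convexity. We first show that the loss relative to GAMP occurs for every non-Gaussian prior, in the regime where GAMP is optimal. The main step is a characterization of the Gaussian distribution through its MMSE denoisers. We then turn to sparse priors and low noise. There, a strong denoiser is biased, while a weak one can trap the iteration away from the signal. We prove that for a class of such priors no fixed $\sigma$ avoids both effects, so that the exact MMSE denoiser is worse than soft-thresholding by an arbitrarily large factor.

\section{Theoretical Analysis}
\label{Sec:Theory}

We write $\|\ub\|_n^2 \defn \|\ub\|^2/n$. An event holds \emph{with high probability (w.h.p.)} if its probability tends to one as $n\to\infty$. The first assumption is in force throughout.

\begin{assumption}
\label{As:Model}
The entries of $\xb$ are i.i.d.\ from a law $P$ with finite, nonzero variance. The entries of $\Hb$ are i.i.d.\ $\Ncal(0,1/m)$ and $\eb\sim\Ncal(\bm{0},\sigma_e^2\Ib)$. These three objects are independent, and $m/n\to\delta\in(0,\infty)$.
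\end{assumption}
\noindent
In this model $L$ converges to $L_\infty \defn (1+\delta^{-1/2})^2>1$. Let $\mmse(\tau)$ be the mean squared error of~\eqref{Eq:MMSE} at noise level $\tau$. For $\sigma_e>0$, let $\tau_\ast$ be the largest solution of
\begin{equation}
\label{Eq:SE}
\tau^2=\sigma_e^2+\mmse(\tau)/\delta\;,
\end{equation}
and define
\begin{equation}
\label{Eq:GammaStar}
R_\ast\defn\mmse(\tau_\ast)\quad\text{and}\quad \gamma_\ast\defn\frac{\tau_\ast^2}{\sigma_e^2}=1+\frac{R_\ast}{\delta\sigma_e^2}\;.
\end{equation}
The number $R_\ast$ is the asymptotic risk of the MMSE variant of GAMP.

\begin{assumption}
\label{As:Optimal}
We have $\sigma_e>0$, and the posterior mean $\xhat\defn\E[\xb|\yb,\Hb]$ satisfies $\E\|\xhat-\xb\|_n^2\to R_\ast$.
\end{assumption}
\noindent
This says that GAMP is Bayes optimal. Under standard conditions on $P$, it holds in particular when~\eqref{Eq:SE} has a single solution~\cite{Reeves2019,Barbier2019}. It is used only in this section and in Appendix~\ref{Sec:ProofGap}.

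\begin{theorem}
\label{Thm:Gap}
Let Assumptions~\ref{As:Model} and~\ref{As:Optimal} hold, let $P$ be non-Gaussian, and let $\Gamma\subset(0,\infty)$ be compact. There is $c>0$ such that the following holds for any estimate $\uhat$ and parameters $\sigma>0$ and $\gamma\in\Gamma$, all of which may depend on $(\yb,\Hb)$.
\begin{enumerate}
\item[(a)] If $\gamma_\ast\notin\Gamma$, then
$$\liminf_{n\to\infty}\;\E\left[\|\uhat-\xb\|_n^2+\|\uhat-\Map_{\sigma,\gamma}(\uhat)\|_n^2\right]\ge R_\ast+c\;.$$
\item[(b)] Suppose instead that $(\gamma_\ast-1)\sup_z \D'_{\tau_\ast}(z)>1$. If w.h.p.\ $\uhat$ is a fixed point of $\Map_{\sigma,\gamma}$ at which the Jacobian has spectral radius at most one, then $\liminf_n \E\|\uhat-\xb\|_n^2\ge R_\ast+c$.
\end{enumerate}
\end{theorem}
\noindent
Appendices~\ref{Sec:Rigidity} and~\ref{Sec:ProofGap} contain the proof. Since $\gamma_\ast>1>1/L_\infty$, part (a) covers every range $[\gamma_0,1/L]$ of step-sizes allowed in~\cite{Xu2020}. Taking $\uhat=\xb^t$ shows that no data-driven initialization or schedule in this range closes the gap once the iterates stop moving. Part (b) excludes the remaining step-size when the denoiser is sufficiently expansive. Its stability condition is natural: if $\Ib-\gamma\Hb^\T\Hb$ is invertible, the initial points that converge to a fixed point violating it form a null set~\cite{Lee2019}.

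Both exceptions in the theorem are real. If $P$ is Gaussian, then $\xhat$ is a fixed point for any $\gamma$ with $\sigma^2=\gamma\sigma_e^2$. If $P$ is bounded and $\delta$ is large, then $\Map_{\tau_\ast,\gamma_\ast}$ is w.h.p.\ a contraction, and Lemma~\ref{Lem:Posterior} shows that its fixed point is within $o(1)$ of $\xhat$.

The proof also makes precise the explanation proposed in~\cite{Xu2020}. At $\xhat$, an entry of the denoiser input is asymptotically distributed as $\zeta(Z)$, where
\begin{equation}
\label{Eq:Zeta}
Z=X+\tau_\ast W,\qquad \zeta(z)\defn\kappa z+(1-\kappa)\D_{\tau_\ast}(z),\qquad \kappa\defn\gamma/\gamma_\ast\;.
\end{equation}
For $\kappa=1$ the error is exactly AWGN. For $\kappa<1$ the function $\zeta$ is increasing, so the MMSE denoiser for the actual error is $\D_{\tau_\ast}\circ\zeta^{-1}$. We show that this function is not of the form $\D_\sigma$ unless $P$ is Gaussian.

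\section{Sparse Signal Recovery}
\label{Sec:Sparse}

We now ask how large the loss can be. Let $P(\{0\})=1-\alpha$ with $0<\alpha<1$, and normalize $\E X^2=1$. There is a threshold $\delta_1(\alpha)<1$ above which tuned LASSO has mean squared error $O(\sigma_e^2)$, for any law of the nonzero entries~\cite{Donoho2011,Bayati2012}. In the same regime, GAMP reaches error $\varepsilon+O(\sigma_e)$ in $O(\log(1/\varepsilon))$ iterations~\cite{Donoho2009}. We measure the error of PnP-ISTA by
$$\mathsf{err}_t\defn\max\left\{\|\xb^t-\xb\|_n,\;\|\xb^{t+1}-\xb\|_n\right\}.$$
A lower bound on $\mathsf{err}_t$ for all $t$ applies in particular to the limit of the iteration.

\begin{assumption}
\label{As:Gap}
We have $P(\{0\})=1-\alpha$ and $\E X^2=1$. The remaining mass has a density that vanishes on $(-a,a)$ and is at least $\exp(-C_P(1+x^2))$ elsewhere, for some $a>0$ and $C_P<\infty$.
\end{assumption}
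\noindent
A lower bound on the nonzero magnitudes is customary in sparse recovery, where it usually makes the problem easier. Gaussian and Laplace densities with the interval $(-a,a)$ removed are examples.

\begin{theorem}
\label{Thm:Floor}
Fix $0<\alpha<\delta<1$, $0<\gamma_0<1/L_\infty$, and $C_0>0$. There is $a_0>0$ such that, for every $P$ satisfying Assumption~\ref{As:Gap} with $a\le a_0$, there is $c>0$ with the following property. For every $\sigma_e\in[0,c]$, w.h.p.,
$$\mathsf{err}_t\ge c$$
simultaneously for all $t\ge0$, all $\sigma>0$, all $\gamma\in[\gamma_0,1/L]$, and all $\xb^0$ in the row space of $\Hb$ with $\|\xb^0\|_n\le C_0$.
\end{theorem}
\noindent
The proof is in Appendix~\ref{Sec:ProofFloor}. For suitable $C_0$, the initializations include $\bm{0}$, $\Hb^\T\yb$, and $\Hb^\dagger\yb$. The parameters may be tuned with knowledge of $\xb$, and the number of iterations is not limited in terms of $n$. For $\delta_1(\alpha)<\delta<1$, the ratio between the errors of PnP-ISTA and LASSO therefore diverges as $\sigma_e\to0$.

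The reason is that a weak MMSE denoiser acts almost as a projection onto the support of $P$. The iteration quickly finds a wrong signal of very low cost, and a barrier in the cost separates that signal from $\xb$. Monotone descent then prevents recovery. Barriers of this kind were used by Gamarnik and Zadik~\cite{Gamarnik2022} in their study of sparse regression.

This argument does not apply to the Bernoulli-Gaussian prior used in~\cite{Xu2020}, whose nonzero entries are $\Ncal(0,1/\alpha)$. Its denoiser is
\begin{equation}
\label{Eq:BG}
\D_\sigma(z)=\frac{\rho z}{1+K\exp(-\rho z^2/(2\sigma^2))}\quad\text{with}\quad\rho=\frac1{1+\alpha\sigma^2},\quad K=\frac{1-\alpha}{\alpha\sqrt{1-\rho}}\;.
\end{equation}
For this prior we follow the trajectory itself. In the spirit of smoothed analysis~\cite{Spielman2004}, we include a small rounding error in each step,
\begin{equation}
\label{Eq:Perturbed}
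\xb^t=\D_\sigma(\zb^t)+\nu\xib^t,\qquad \xb^0=\bm{0}\;,
\end{equation}
where the $\xib^t\sim\Ncal(\bm{0},\Ib)$ are independent of each other and of the data.

\begin{theorem}
\label{Thm:BG}
Let $P$ be Bernoulli-Gaussian, and fix $\alpha,\delta\in(0,1)$ and $0<\gamma<2/L_\infty$. For every sufficiently small $\nu>0$, set $\varepsilon=(\log(1/\nu))^{-13}$. Then, for every $\sigma>0$ and $\sigma_e\in[0,\varepsilon]$, the iteration~\eqref{Eq:Perturbed} satisfies w.h.p.
$$\mathsf{err}_t\ge\varepsilon\quad\text{for all}\quad t\le\nu^{-1/2}=\exp\left(\tfrac12\varepsilon^{-1/13}\right).$$
\end{theorem}
\noindent
The proof is in Appendix~\ref{Sec:ProofBG}, and the exponent is not optimized. The rounding errors add up to $O(\sqrt\nu)$ over the whole run, which is far below $\varepsilon$. The proof shows that for small $\sigma$ the iteration stays close to a \emph{linear} estimator, and so gains essentially nothing from sparsity. We have not proved Theorem~\ref{Thm:BG} for $\nu=0$ or for unlimited $t$.

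Theorem~\ref{Thm:Gap}(b) also applies to this prior. With $\rho$ and $K>1$ evaluated at $\tau_\ast$, the slope of~\eqref{Eq:BG} is $\rho(1+\log K)/2$ where its denominator equals two. Revealing the support gives $R_\ast\ge\alpha\rho\tau_\ast^2$, so $\gamma_\ast-1\ge\alpha\rho/\delta$. The condition in (b) thus holds whenever $\tau_\ast$ is small enough.

\section{Conclusion}

An optimal denoiser does not make PnP-ISTA an optimal estimator. In the Gaussian measurement model, wherever GAMP is Bayes optimal, any fixed step-size $\gamma\le1/L$ leaves a gap for every non-Gaussian prior. For the sparse priors of Theorem~\ref{Thm:Floor}, a fixed denoiser strength makes the loss unbounded as the noise vanishes. Varying $\sigma$ may remove the second obstruction, but Theorem~\ref{Thm:Gap} shows that it cannot remove the first at convergence. Two questions remain open: whether the Bernoulli-Gaussian prior has a constant error floor in exact arithmetic, and whether these results extend to the structured operators used in imaging.

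\appendix
\section{Appendix}

\subsection{Properties of the MMSE Denoiser}
\label{Sec:Denoiser}

The facts in this subsection are standard (see~\cite{Gribonval2011,Celentano2023} for closely related formulas). Let $I$ be the interior of the convex hull of the support of $P$. For $\lambda=\sigma^{-2}$, define
$$A_\lambda(t)\defn\log\int e^{tx-\lambda x^2/2}\,\mathsf{d}P(x)\quad\text{and}\quad \varphi_\lambda(u)\defn\inf_{Q:\,\E_QX=u}\left\{\mathsf{KL}(Q\|P)+\frac\lambda2\mathsf{Var}(Q)\right\}.$$
Then $\D_\sigma(z)=A_\lambda'(\lambda z)$ is a real analytic, strictly increasing bijection from $\R$ onto $I$. For $u\in I$, the Gibbs variational principle shows that the infimum is attained by the posterior with mean $u$. Denoting its variance by $V_\lambda(u)$ and the convex conjugate by a star, we have
\begin{equation}
\label{Eq:Phi}
\varphi_\lambda(u)=A_\lambda^\ast(u)-\frac{\lambda u^2}2,\qquad\varphi_\lambda'(u)=\lambda(\D_\sigma^{-1}(u)-u),\qquad\varphi_\lambda''(u)=\frac1{V_\lambda(u)}-\lambda\;.
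\end{equation}
Set $h_\sigma\defn\sigma^2\varphi_\lambda\ge0$. The same principle gives
\begin{equation}
\label{Eq:Moreau}
E_\sigma(z)\defn-\sigma^2\log\int e^{-(z-x)^2/(2\sigma^2)}\,\mathsf{d}P(x)=\min_u\left\{h_\sigma(u)+\frac12(u-z)^2\right\},
\end{equation}
with minimizer $\D_\sigma(z)$. Consequently, $h_\sigma(u)\ge E_\sigma(u)\to\infty$ as $|u|\to\infty$, and
\begin{equation}
\label{Eq:Displacement}
(\D_\sigma(z)-z)^2\le2E_\sigma(z)\le\E(z-X)^2\;.
\end{equation}
Since $\D_\sigma(z)=z-E_\sigma'(z)$, the denoiser is never the identity, and it is affine only if $P$ is Gaussian.

As $\sigma\to\infty$, $\D_\sigma$ converges to the constant $\D_\infty\defn\E X$. As $\sigma\to0$, Laplace's method shows that $\D_\sigma(z)$ converges to the point $\D_0(z)$ of the support nearest to $z$, except at the countably many $z$ with two nearest points. By monotonicity, $(\sigma,z)\mapsto\D_\sigma(z)$ is continuous on $[0,\infty]\times\R$ outside these exceptional points $(0,z)$.

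\subsection{A Characterization of the Gaussian Prior}
\label{Sec:Rigidity}

\begin{lemma}
\label{Lem:Rigidity}
Let $\sigma,\tau,\kappa\in(0,\infty)$, and suppose that $\D_\sigma(\kappa z+(1-\kappa)\D_\tau(z))=\D_\tau(z)$ for all $z$. Then either $(\sigma,\kappa)=(\tau,1)$ or $P$ is Gaussian.
\end{lemma}

\begin{proof}
By~\eqref{Eq:Phi}, the hypothesis reads $h_\sigma'=\kappa h_\tau'$ on $I$. If $\sigma=\tau$, this forces $\kappa=1$. Otherwise, there are $0<\lambda_0<\lambda_1$ and $c>0$ with $\varphi_1'=c\varphi_0'$, where the subscript $i$ stands for $\lambda_i$. Put $d=\lambda_1-\lambda_0$ and $\Delta=\varphi_1-\varphi_0$. Testing each infimum with the minimizer of the other gives
\begin{equation}
\label{Eq:Delta}
0<\Delta(u)\le\frac d2V_0(u),\qquad\text{while}\qquad\Delta'=(c-1)\varphi_0'\;.
\end{equation}

\emph{Step 1: $I=\R$.} Suppose that $b=\sup I$ is finite, the other endpoint being symmetric. Under the $\lambda_0$-posterior with mean $u$,
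$$\frac{V_0(u)}{b-u}\le\frac{\E(b-X)^2}{\E(b-X)}\;.$$
The right side is the mean of $b-X$ under an exponential tilt of $(b-x)e^{-\lambda_0x^2/2}\mathsf{d}P(x)$, so it is nonincreasing in $u$. Thus $0<\Delta(u)\le C(b-u)$ near $b$. This is impossible if $c=1$, since $\Delta$ is then constant. It is also impossible if $c\ne1$, since~\eqref{Eq:Phi} then gives $|\Delta'(u)|\to\infty$ as $u\to b$.

\emph{Step 2: $\Delta$ is constant.} Since $\varphi_0(u)\to\infty$, there are points $u_j\to\infty$ with $\varphi_0''(u_j)\ge-\lambda_0/2$. At these points $V_0\le2/\lambda_0$, so $\Delta(u_j)$ is bounded. As $\Delta-(c-1)\varphi_0$ is constant, we get $c=1$. Hence $\Delta$ is a positive constant, and~\eqref{Eq:Delta} bounds $V_0$ from below. It follows that
$$q\defn\sup\varphi_0''=\sup\varphi_1''<\infty\quad\text{and}\quad\inf A_i''=v_i\defn\frac1{q+\lambda_i}>0\;.$$

\emph{Step 3: removing the Gaussian part.} Let $\beta=v_0/v_1=1/(1-dv_1)$ and $\omega^2=d\beta=(\beta-1)/v_1$. Define the convex functions
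$$\psi(t)\defn A_1(t)-\frac{v_1t^2}2\quad\text{and}\quad\chi(s)\defn\log\E\,e^{\psi(s+\omega W)}\;.$$
Completing the square in the identity $e^{A_0(t)}=\E\,e^{A_1(t+\sqrt d\,W)}$ gives
$$A_0(t)=\frac{v_0t^2}2+\frac12\log\beta+\chi(\beta t)\;.$$
Therefore $\chi$ is finite and $\inf\chi''=0$. With $w=u/v_1$, the first formula in~\eqref{Eq:Phi} becomes
\begin{align*}
\varphi_1(u)-\frac{qu^2}2&=-\min_t\left\{\psi(t)+\frac{v_1}2(t-w)^2\right\},\\
\varphi_0(u)-\frac{qu^2}2&=-\min_s\left\{\chi(s)+\frac{v_1}{2\beta}(s-w)^2\right\}-\frac12\log\beta\;.
\end{align*}
The second minimum thus exceeds the first by the constant $k=\Delta-\frac12\log\beta$. Taking conjugates in $w$, we obtain
\begin{equation}
\label{Eq:Conjugates}
\psi^\ast(p)=\chi^\ast(p)+\frac{\omega^2p^2}2+k\;.
\end{equation}

\emph{Step 4: $\psi$ is affine.} Fix $s$, and let $Y$ have density proportional to $\exp(\psi(t)-(t-s)^2/(2\omega^2))$. This variable has all exponential moments, and $\psi'$ grows at most linearly by~\eqref{Eq:Displacement}. Differentiation gives
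$$p\defn\chi'(s)=\E\psi'(Y)\quad\text{and}\quad\omega^2\chi''(s)=\mathsf{Cov}(Y,\psi'(Y))\;.$$
Let $B(t)=\psi(t)+\psi^\ast(p)-pt\ge0$. Since $\chi^\ast(p)=ps-\chi(s)$, a Gaussian integral and~\eqref{Eq:Conjugates} yield $\E e^{-B(Y)}=e^{-k}$. Jensen's inequality gives both $k\le\E B(Y)$ and
$$\psi^\ast(p)\le\E\psi^\ast(\psi'(Y))=\E[Y\psi'(Y)-\psi(Y)]\;.$$
Together these imply $k\le\mathsf{Cov}(Y,\psi'(Y))=\omega^2\chi''(s)$. As $s$ is arbitrary, $k\le0$. Then $\E e^{-B(Y)}\ge1$, so $B\equiv0$ and $\psi$ is affine. Hence $A_1$ is quadratic and $P$ is Gaussian.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Gap}}
\label{Sec:ProofGap}

The next lemma is the known correspondence between message passing and regularized inversion~\cite{Advani2016,Celentano2023}, in the form that we need.

\begin{lemma}
\label{Lem:Posterior}
Under Assumptions~\ref{As:Model} and~\ref{As:Optimal}, the empirical law of the entries of $(\xb,\xhat,-\nabla g(\xhat))$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(X,\D_{\tau_\ast}(Z),(Z-\D_{\tau_\ast}(Z))/\gamma_\ast)$.
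\end{lemma}

\begin{proof}
For Lipschitz functions $\eta_t$, consider the iteration with $\ub^0=\bm{0}$, $\rb^0=\yb$, and
$$\vb^t=\ub^t+\Hb^\T\rb^t,\qquad\ub^{t+1}=\eta_t(\vb^t),\qquad\rb^{t+1}=\yb-\Hb\ub^{t+1}+b_t\rb^t\;.$$
State evolution~\cite{Bayati2012,Berthier2020} states that, for fixed $t$, the empirical law of $(\xb,\vb^0,\dots,\vb^t)$ converges in $W_2$ to that of $(X,Z_0,\dots,Z_t)$. Here $U_0=0$, $U_{t+1}=\eta_t(Z_t)$, and $b_t=\E\eta_t'(Z_t)/\delta$. The variables $Z_t-X$ are centered, jointly Gaussian, and independent of $X$, with covariances
$$\Sigma_{s,t}=\sigma_e^2+\E[(U_s-X)(U_t-X)]/\delta\;.$$
By construction,
\begin{equation}
\label{Eq:AMPGradient}
-\nabla g(\ub^{t+1})=(\vb^{t+1}-\ub^{t+1})-b_t(\vb^t-\ub^t)\;.
\end{equation}

First run the scalar recursion with $\eta_t=\D_{\tau_t}$, where $\tau_t^2=\Sigma_{t,t}$. Then $\tau_t\downarrow\tau_\ast$ and $b_t=\mmse(\tau_t)/(\delta\tau_t^2)\to1-1/\gamma_\ast$. We have $\Sigma_{0,1}=\tau_1^2$. If $\Sigma_{t-1,t}=\tau_t^2$, then $Z_{t-1}$ equals $Z_t$ plus independent noise, so $U_{t+1}=\E[X|Z_t,Z_{t-1}]$ and $\Sigma_{t,t+1}=\tau_{t+1}^2$. Hence $Z_{t+1}-Z_t$ and $U_{t+1}-U_t$ tend to zero in mean square. By~\eqref{Eq:AMPGradient}, the scalar law associated with $(\xb,\ub^{t+1},-\nabla g(\ub^{t+1}))$ tends to the claimed limit.

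Now fix a large $t$ and clip the argument of each $\eta_s$ to a large interval, which makes it bounded and Lipschitz. By~\eqref{Eq:Displacement}, Stein's identity for $b_s$, and dominated convergence, this changes the scalar law arbitrarily little. For each $\epsilon>0$ we thus have an estimator $\ub$ whose limiting law is within $\epsilon$ of the claimed one and whose limiting risk is at most $R_\ast+\epsilon$. Any estimator satisfies
\begin{equation}
\label{Eq:Pythagoras}
\E\|\ub-\xhat\|_n^2=\E\|\ub-\xb\|_n^2-\E\|\xhat-\xb\|_n^2\;.
\end{equation}
The lemma follows from Assumption~\ref{As:Optimal} and the $L$-Lipschitz continuity of $\nabla g$.
\end{proof}

Suppose that (a) or (b) fails for every $c>0$. By~\eqref{Eq:Pythagoras}, there is a sequence of dimensions and estimators along which $\|\uhat-\xhat\|_n$ and $\|\uhat-\Map_{\sigma,\gamma}(\uhat)\|_n$ vanish in probability. We can therefore select realizations along which these two quantities vanish, the convergence in Lemma~\ref{Lem:Posterior} holds, $L$ is bounded, and the column norms of $\Hb$ tend uniformly to one. In case (b), we also require $\uhat$ to satisfy the stability condition. Along a subsequence, the parameters converge to some $\gamma\in\Gamma$ and $\sigma\in[0,\infty]$.

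The empirical law of $(\uhat,\uhat-\gamma\nabla g(\uhat))$ converges to that of $(\D_{\tau_\ast}(Z),\zeta(Z))$, with $\zeta$ as in~\eqref{Eq:Zeta}. The function $\zeta$ is analytic, and it is nonconstant because $\D_{\tau_\ast}$ is not affine. So $\zeta(Z)$ has no atoms, and the continuity noted in Appendix~\ref{Sec:Denoiser} gives
$$\D_\sigma(\zeta(z))=\D_{\tau_\ast}(z)\quad\text{for almost every } z\;.$$
The right side is strictly increasing, so $\sigma\ne\infty$. Suppose that $\sigma=0$. Since $\D_0$ is piecewise constant off the support, $\zeta$ takes all its values in the support. Then $\zeta=\D_{\tau_\ast}$, which makes $\D_{\tau_\ast}$ the identity and is impossible. Thus $0<\sigma<\infty$, and Lemma~\ref{Lem:Rigidity} gives $(\sigma,\gamma)=(\tau_\ast,\gamma_\ast)$. This proves (a).

For (b), let $\zb$ be the denoiser input at $\uhat$ and let $\mathbf{J}=\mathsf{diag}(\D_\sigma'(z_i))$. The Jacobian is similar to the symmetric matrix $\mathbf{J}^{1/2}(\Ib-\gamma\Hb^\T\Hb)\mathbf{J}^{1/2}$, with diagonal entries $\D_\sigma'(z_i)(1-\gamma[\Hb^\T\Hb]_{ii})$. The empirical law of $\zb$ tends to that of $Z$, which has full support. By hypothesis, some diagonal entry is eventually below $-1$. So is the smallest eigenvalue, which contradicts stability. \qed

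\subsection{Properties of the Measurement Matrix}
\label{Sec:Matrix}

From now on $\delta<1$ and $\E X^2=1$. Let $\Mb=\Ib-\gamma\Hb^\T\Hb$, and let $\Pib$ be the orthogonal projector onto $\ker\Hb$. Unless stated otherwise, the constants $c$, $C$, and $\mu$ depend only on $\alpha$, $\delta$, $C_0$, and the range of step-sizes.

The singular values of a $k\times l$ standard Gaussian matrix with $k\ge l$ lie within $\sqrt l+s$ of $\sqrt k$, except with probability $2e^{-s^2/2}$~\cite{Davidson2001}. With a union bound over subsets, this gives $\beta_0>0$ and $\mu<1$ such that the following hold w.h.p.\ for the step-sizes in Theorems~\ref{Thm:Floor} and~\ref{Thm:BG}.
\begin{enumerate}
\item[(M1)] The $m$ singular values of $\Hb$ lie in $[c,C]$, and $\Mb$ has norm at most $\mu$ on the row space. In particular, $\|\Mb\|\le1$.
\item[(M2)] If $\alpha<\delta$, then $\|\Hb\vb\|\ge c\|\vb\|$ for every $\vb$ with at most $\beta_0n$ nonzero entries outside the support of $\xb$.
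\item[(M3)] If $|S|\le\beta_0n$, the $m$ singular values of $\Hb_{S^c}$ are at least $c$. Hence every $\wb\in\R^S$ extends to some $\vb\in\ker\Hb$ with $\|\vb\|\le C\|\wb\|$.
\end{enumerate}
Rotational invariance also gives $\|\Pib\xb\|_n^2\to1-\delta$ in probability.

\begin{lemma}
\label{Lem:Spread}
Let $\wb=\wb(\Hb,\yb)$ lie in the row space, satisfy $\wb(\Hb\Ob^\T,\yb)=\Ob\wb(\Hb,\yb)$ for all orthogonal $\Ob$, and obey $c\le\|\wb\|_n\le C$ w.h.p. Then, for each fixed $r>0$, w.h.p.\ at most $C'rn$ entries of $\wb$ lie in $[-r,r]$. If $P$ is Bernoulli-Gaussian, then, for each fixed $\beta\in(0,1/2]$, w.h.p.
$$\|\wb_S\|^2+\|\xb_S\|^2\le C'\beta\log(1/\beta)\,n\quad\text{for all}\quad|S|\le\beta n\;.$$
The constant $C'$ does not depend on $r$ or $\beta$.
\end{lemma}

\begin{proof}
Since $\wb$ is orthogonal to $\Pib\xb$, its component orthogonal to $\xb$ has squared norm at least $(1-\delta-o(1))\|\wb\|^2$. Given $\xb$, the direction of this component is uniform. So $(\xb,\wb)$ has the law of $(\xb,c_1\xb+c_2\xib)$, where $\xib$ is standard Gaussian and independent of $\xb$. The coefficients are random, but w.h.p.\ they are bounded and $c_2$ is bounded away from zero. The first claim follows from the Glivenko-Cantelli theorem for strips in the plane. The second follows from the law of large numbers for the largest $\beta n$ values of $x_i^2$ and of $\xi_i^2$.
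\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Floor}}
\label{Sec:ProofFloor}

We take $a$ small and $\sigma_e\le a^2$. Restrict the integral in~\eqref{Eq:Moreau} to an interval of length $\sigma$ in $\{|x|\ge a\}$ that is as close to $z$ as possible. Assumption~\ref{As:Gap} then gives $\sigma_0>0$, depending on $P$, such that
\begin{equation}
\label{Eq:SmallSigma}
2E_\sigma(z)\le a^2\,\bm{1}_{\{|z|<a\}}+a^3(1+z^2)\quad\text{for all}\quad\sigma\le\sigma_0\;.
\end{equation}
Steps 1--3 treat $\sigma\le\sigma_0$. They use only events that are uniform in $\sigma$, $\gamma$, and $\xb^0$.

Let $F(\ub)=\gamma g(\ub)+\sum_ih_\sigma(u_i)$ and $\vb^t=\xb^t-\xb^{t-1}$. Expanding $g$ around $\xb^{t-1}$ and using~\eqref{Eq:Moreau} gives the majorization inequality of~\cite{Xu2020},
\begin{equation}
\label{Eq:Descent}
F(\xb^t)+\frac12(\vb^t)^\T\Mb\vb^t=\gamma g(\xb^{t-1})-\frac{\gamma^2}2\|\nabla g(\xb^{t-1})\|^2+\sum_iE_\sigma(z_i^t)\le F(\xb^{t-1})\;.
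\end{equation}
Since $\Mb\succeq0$, the cost is nonincreasing. Also, $\gamma\|\Hb\vb^t\|^2\le4\gamma(g(\xb^t)+g(\xb^{t-1}))\le8F(\xb^{t-1})$, and therefore
\begin{equation}
\label{Eq:Step}
\|\xb^t-\xb^{t-1}\|^2\le10F(\xb^{t-1})\;.
\end{equation}

\emph{Step 1: the cost becomes small far from $\xb$.} Let $t_1=O(\log(1/a))$ satisfy $\mu^{t_1}\le a^2$, and let $t_0=2t_1$. Set
$$\nb^t=\zb^t-\xb^t\quad\text{and}\quad\zbar^t=\Hb^\dagger\yb+\Mb^t(\xb^0-\Hb^\dagger\yb)\;,$$
so that $\zb^t=\zbar^t-\sum_{s<t}\Mb^{t-s}\nb^s$. The vectors $\zbar^t$ lie in the row space and have $\|\zbar^t\|_n\le C$. Induction with~\eqref{Eq:Displacement} and~\eqref{Eq:SmallSigma} shows that, for $t\le t_0$,
$$\|\zb^t-\zbar^t\|_n\le2at_0\le1\quad\text{and}\quad\|\nb^t\|_n\le2a\;.$$
Projecting onto $\ker\Hb$, we find
\begin{equation}
\label{Eq:Far}
\|\xb^t-\xb\|_n\ge\tfrac12\sqrt{1-\delta}\quad\text{for}\quad 0\le t\le t_0\;.
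\end{equation}

For $t_1\le t\le t_0$ we have $\|\zb^t-\Hb^\dagger\yb\|_n\le Cat_0$. Apply Lemma~\ref{Lem:Spread} to $\Hb^\dagger\yb$ with $r=2\sqrt a$. Together with Markov's inequality, it bounds the fraction of entries of $\zb^t$ in $(-a,a)$ by $C\sqrt a+Cat_0^2\le C\sqrt a$. For these $t$, it follows that
$$\|\nb^t\|^2\le2\sum_iE_\sigma(z_i^t)\le Ca^{5/2}n\;.$$
The residual obeys $\yb-\Hb\xb^t=(\Ib-\gamma\Hb\Hb^\T)(\yb-\Hb\xb^{t-1})+\Hb\nb^t$. Iterating from $t_1$ with (M1) gives $g(\xb^{t_0-1})\le Ca^{5/2}n$. By~\eqref{Eq:Descent},
\begin{equation}
\label{Eq:LowCost}
F(\xb^t)\le Ca^{5/2}n\quad\text{for all}\quad t\ge t_0\;.
\end{equation}

\emph{Step 2: a barrier of height $a^2n$ surrounds $\xb$.} On the support of $P$ we have $x^2\ge a|x|$. Any law on this support with mean $u$ thus has variance at least $a|u|-u^2$. This gives $h_\sigma(u)\ge u^2/2$ for $|u|\le a/2$.

Let $r_0=\sqrt{\beta_0}/2$, and suppose that $\|\ub-\xb\|_n\le r_0a$. Split $\ub-\xb=\vb'+\vb''$, where $\vb''$ collects the entries with $x_i=0$ and $|u_i|\le a/2$. Then $\|\vb''\|^2\le2F(\ub)$. At most $\beta_0n$ nonzero entries of $\vb'$ lie outside the support of $\xb$, so (M2) gives $\|\vb'\|\le C(\|\Hb(\ub-\xb)\|+\|\vb''\|)$. Hence
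\begin{equation}
\label{Eq:Barrier}
\|\ub-\xb\|_n\le r_0a\quad\Rightarrow\quad\|\ub-\xb\|^2\le C(F(\ub)+\|\eb\|^2)\;.
\end{equation}

\emph{Step 3: the barrier is never crossed.} For small $a$, \eqref{Eq:LowCost} and~\eqref{Eq:Barrier} show that $\|\xb^t-\xb\|_n\notin[r_0a/2,r_0a]$ for $t\ge t_0$. By~\eqref{Eq:Step}, this distance changes by at most $Ca^{5/4}<r_0a/2$ in each later iteration. By~\eqref{Eq:Far}, it exceeds $r_0a$ up to time $t_0$. It therefore exceeds $r_0a$ forever.

\emph{Step 4: stronger denoisers are biased.} Let $\sigma\in[\sigma_0,\infty]$. The function $\D_\sigma$ is analytic and is not the identity, so it moves some point of $(a,\infty)$. By continuity, there are an interval $J$ with $P(J)>0$, a number $\eta>0$, and a neighborhood of $\sigma$ such that, for every $\sigma'$ in that neighborhood,
$$x\in J\quad\text{and}\quad|z-x|\le\eta\quad\Rightarrow\quad|\D_{\sigma'}(z)-x|\ge\eta\;.$$
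Finitely many such neighborhoods cover $[\sigma_0,\infty]$, and w.h.p.\ each of their intervals contains at least $P(J)n/2$ entries of $\xb$. So there is $c_P>0$ with
$$\|\zb-\xb\|_n+\|\D_\sigma(\zb)-\xb\|_n\ge c_P\quad\text{for all}\quad\zb\in\R^n,\quad\sigma\ge\sigma_0\;.$$
Finally,
\begin{equation}
\label{Eq:InputError}
\|\zb^{t+1}-\xb\|_n=\|\Mb(\xb^t-\xb)+\gamma\Hb^\T\eb\|_n\le\|\xb^t-\xb\|_n+C\sigma_e\;.
\end{equation}
Thus $2\,\mathsf{err}_t\ge c_P-C\sigma_e$, and the theorem follows by taking $c$ small enough. \qed

\subsection{Proof of Theorem~\ref{Thm:BG}}
\label{Sec:ProofBG}

Let $\Lambda=\log(1/\nu)$ be large and let $T=\lfloor\nu^{-1/2}\rfloor+1$. Constants do not depend on $\nu$, $\sigma$, or $\sigma_e$. Except with probability $Te^{-cn}$, we have $\|\xib^t\|_n\le2$ for all $t\le T$.

Suppose first that $\sigma\ge\Lambda^{-6}$. Since $|\D_\sigma(z)|\le\rho|z|$, inequality~\eqref{Eq:InputError} gives
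$$(1-\rho)\|\xb\|_n\le2\,\mathsf{err}_t+C\sigma_e+2\nu\;.$$
The left side is w.h.p.\ at least $c\Lambda^{-12}$, which proves the claim in this case.

Now let $\sigma<\Lambda^{-6}$. In this subsection we set
$$\theta=\Lambda^{-5}\quad\text{and}\quad a=\Lambda^{-11/10}\;.$$
Define the linear iteration $\zbar^1=\gamma\Hb^\T\yb$ and $\zbar^{t+1}=\rho\Mb\zbar^t+\gamma\Hb^\T\yb$, and let $\db^t=\zb^t-\zbar^t$. We will show that w.h.p.
\begin{equation}
\label{Eq:Goal}
\|\db^t\|^2\le C_1a^3n\quad\text{for all}\quad t\le T\;.
\end{equation}
This suffices. Indeed, $\Pib\xb^t=\Pib\db^{t+1}$, so~\eqref{Eq:Goal} gives $\|\xb^t-\xb\|_n\ge\frac12\sqrt{1-\delta}$ for $t<T$.

By (M1), $\zbar^t$ converges geometrically to a limit $\zbar^\infty$, and $c\le\|\zbar^t\|_n\le C$ for $1\le t\le\infty$. Choose $t_0=O(\log\Lambda)$ such that $\sum_{t\ge t_0}\|\zbar^t-\zbar^\infty\|_n\le a^2$. Let $\mathcal{G}$ be the event that these bounds, (M1), (M3), $\|\xb\|_n\ge1/2$, and the finitely many instances of Lemma~\ref{Lem:Spread} used below all hold. It depends only on $(\Hb,\xb,\eb)$ and holds w.h.p.

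\emph{Step 1: truncating the nonlinearity.} By~\eqref{Eq:BG}, we can write $\D_\sigma(z)=\rho(z-N(z))$ with $N(z)/z\in[0,1]$ and
$$|N(z)|\le C\frac{|z|}\sigma e^{-z^2/(4\sigma^2)}\;.$$
In particular, $|N(z)|\le\nu^2$ for $|z|>\theta$. Consider the \emph{truncated} iteration, in which $N$ is replaced by $N_\theta(z)=N(z)\bm{1}_{\{|z|\le\theta\}}$. Given $(\Hb,\xb,\eb)$, both iterations are Markov chains with Gaussian transitions of covariance $\nu^2\Ib$, whose means differ by at most $\nu^2\sqrt n$. The likelihood ratio of the original trajectory to the truncated one therefore has second moment at most $\exp(T\nu^2n)$.

Since $T\nu^2\to0$ as $\nu\to0$, the Cauchy-Schwarz inequality reduces our task to the following: for the truncated iteration, the probability that $\mathcal{G}$ holds and~\eqref{Eq:Goal} fails is at most $e^{-cn}$ for large $n$. We consider only this iteration from here on. It satisfies
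\begin{equation}
\label{Eq:Deviation}
\db^1=\bm{0},\qquad\db^{t+1}=\rho\Mb(\db^t-N_\theta(\zb^t))+\nu\Mb\xib^t\;.
\end{equation}

\emph{Step 2: the initial transient.} Let $S_t$ be the set of indices $i$ with $|z_i^s|\le\theta$ for some $s\le t$. Only these entries have been affected by the nonlinearity. By~\eqref{Eq:Deviation}, $\|\db^t\|_n\le2t_0\theta$ for $t\le t_0$. If $|z_i^t|\le\theta$, then $|\overline z_i^t|\le2\theta^{2/3}$ or $|d_i^t|\ge\theta^{2/3}$. Lemma~\ref{Lem:Spread} and Markov's inequality give $|S_{t_0}|\le Ct_0^3\theta^{2/3}n$. Since $\theta^{2/3}=\Lambda^{-10/3}$ and $a^3=\Lambda^{-33/10}$, the second part of the lemma yields
\begin{equation}
\label{Eq:Early}
|S_{t_0}|\le an\quad\text{and}\quad\|\zbar^\infty_{S_{t_0}}\|^2\le a^3n\;.
\end{equation}

\emph{Step 3: a deterministic bound.} For $s>t_0$, let $B_s=S_s\setminus S_{s-1}$, and define
$$Y_t\defn\sum_{t_0<s\le t}\|\db^s_{B_s}\|^2\;.$$
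We claim that, for $t_0\le t<T$,
\begin{equation}
\label{Eq:Bootstrap}
Y_t\le a^3n\quad\Rightarrow\quad\max_{s\le t+1}\|\db^s\|^2\le C_1a^3n\quad\text{and}\quad|S_{t+1}|\le C_1an\;.
\end{equation}
For $i\in B_s$, we have $|\overline z_i^\infty|\le\theta+b_i$, where $b_i=|d_i^s|+|\overline z_i^s-\overline z_i^\infty|$. The sum of $b_i^2$ over $S_t\setminus S_{t_0}$ is at most $2Y_t+2a^4n$. Each such index has $|\overline z_i^\infty|\le2a$ or $b_i\ge a$. With~\eqref{Eq:Early} and Lemma~\ref{Lem:Spread}, we obtain
\begin{equation}
\label{Eq:Count}
|S_t|\le Can+2Y_t/a^2\quad\text{and}\quad\|\zbar^\infty_{S_t}\|^2\le Ca^3n+4Y_t\;.
\end{equation}

If $Y_t\le a^3n$, then (M3) provides $\vb\in\ker\Hb$ that agrees with $\zbar^\infty$ on $S_t$ and has $\|\vb\|^2\le Ca^3n$. Let $t_0\le s\le t$. The vector $N_\theta(\zb^s)$ is supported on $S_t$, where $\zb^s=(\db^s+\vb)+(\zbar^s-\zbar^\infty)$. Since $N_\theta(z)/z\in[0,1]$,
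$$\|\db^s+\vb-N_\theta(\zb^s)\|\le\|\db^s+\vb\|+\|\zbar^s-\zbar^\infty\|\;.$$
Using $\Mb\vb=\vb$ in~\eqref{Eq:Deviation}, we get
$$\|\db^{s+1}+\vb\|_n\le\rho\|\db^s+\vb\|_n+(1-\rho)\|\vb\|_n+\|\zbar^s-\zbar^\infty\|_n+2\nu\;.$$
By induction,
$$\|\db^{s+1}+\vb\|_n\le\|\db^{t_0}\|_n+\|\vb\|_n+a^2+2T\nu\le Ca^{3/2}\;.$$
This proves the first bound in~\eqref{Eq:Bootstrap}. It implies $Y_{t+1}\le Ca^3n$, and the second bound follows from~\eqref{Eq:Count} at time $t+1$.

\emph{Step 4: the deviation is spread over the unaffected entries.} Condition on $\xb$ and $\eb$. Fix $t\le T$ and a \emph{deterministic} chain $S_{t_0}\subset\dots\subset S_t$ with $|S_t|\le C_1an$. Such a chain is specified by $t$, the set $S_t$, and an entry time for each element. For large $n$, there are thus at most $\exp(Ca\Lambda n)$ chains.

Consider the auxiliary iteration that, at time $s$, applies $N_\theta$ only to the entries in $S_{\max(s,t_0)}$. It agrees with the truncated iteration whenever the latter generates this chain. For the auxiliary iteration and $s>t_0$, let $\pb^s$ be the projection of $\db^s$ onto
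$$\mathcal{V}_s\defn\{\vb:\ \vb^\T\xb=0,\ \vb_{S_{s-1}}=\bm{0}\}\;.$$
Put $X_s=n\|\pb^s_{B_s}\|^2/\|\pb^s\|^2$, with $X_s=0$ if $\pb^s=\bm{0}$.

Let $\Ob$ be an orthogonal matrix that fixes $\mathcal{V}_s^\perp$ pointwise. Replacing $\Hb$ by $\Hb\Ob^\T$ and each $\xib^j$ by $\Ob\xib^j$ preserves their joint law and leaves $\yb$ unchanged. The nonlinearities applied before time $s$ commute with $\Ob$, so $\db^j$ is replaced by $\Ob\db^j$ for all $j\le s$. This rotates $\pb^s$. It leaves $X_j$ unchanged for $j<s$, because $\mathcal{V}_s\subset\mathcal{V}_j$ and $B_j\subset S_{s-1}$.

Let $\wb$ be a standard Gaussian vector in $\mathcal{V}_s$, whose dimension is at least $n/2$. Its direction is independent of its norm, so Jensen's inequality gives
$$\E\exp\left(\frac{n\|\wb_{B_s}\|^2}{8\|\wb\|^2}\right)\le\E\exp\left(\frac{\|\wb_{B_s}\|^2}4\right)\le2^{|B_s|/2}\;.$$
Averaging over Haar distributed $\Ob$, successively for $s=t,t-1,\dots,t_0+1$, we conclude that
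$$\E\exp\left(\frac18\sum_sX_s\right)\le2^{|S_t|/2}\;.$$
Now apply Markov's inequality and a union bound, recalling that $a\Lambda\to0$. Except with probability $e^{-cn}$, every chain satisfies
\begin{equation}
\label{Eq:Spread}
\sum_sX_s\le\frac n{4C_1}\;.
\end{equation}

\emph{Step 5: closing the argument.} Suppose that $\mathcal{G}$, \eqref{Eq:Spread}, and the bounds on $\xib^t$ hold, and that $t\le T$ is the first time with $Y_t>a^3n$. By~\eqref{Eq:Bootstrap} at time $t-1$, the chain generated by the truncated iteration is one of those in Step 4, and $\|\db^s\|^2\le C_1a^3n$ for $s\le t$. Then~\eqref{Eq:Spread} gives $\sum_s\|\pb^s_{B_s}\|^2\le a^3n/4$.

Outside $S_{s-1}$, the vector $\db^s-\pb^s$ equals $c_s\xb$, with $|c_s|\le\|\db^s\|/\|\xb_{S_{s-1}^c}\|\le Ca^{3/2}$. By Lemma~\ref{Lem:Spread},
$$\sum_s\|(\db^s-\pb^s)_{B_s}\|^2\le Ca^3\|\xb_{S_t}\|^2\le Ca^4\log(1/a)\,n\le a^3n/4\;.$$
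The two bounds give $Y_t\le a^3n$, a contradiction. Hence $Y_t\le a^3n$ throughout, and~\eqref{Eq:Bootstrap} yields~\eqref{Eq:Goal}. \qed

\begin{thebibliography}{99}
\small

\bibitem{Venkatakrishnan2013} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{Gribonval2011} R.~Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~5, 2011.

\bibitem{Xu2020} X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, and U.~S. Kamilov, ``Provable convergence of plug-and-play priors with MMSE denoisers,'' \emph{IEEE Signal Process. Lett.}, vol.~27, 2020, arXiv:2005.07685.

\bibitem{Donoho2009} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol.~106, no.~45, 2009.

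\bibitem{Rangan2011} S.~Rangan, ``Generalized approximate message passing for estimation with random linear mixing,'' in \emph{Proc. IEEE ISIT}, 2011.

\bibitem{Kamilov2016} U.~S. Kamilov and H.~Mansour, ``Learning optimal nonlinearities for iterative thresholding algorithms,'' \emph{IEEE Signal Process. Lett.}, vol.~23, no.~5, 2016.

\bibitem{Liu2021} J.~Liu, M.~S. Asif, B.~Wohlberg, and U.~S. Kamilov, ``Recovery analysis for plug-and-play priors using the restricted eigenvalue condition,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{Wolf2026} T.~Wolf, J.~Fadili, J.~Guo, and R.~Y. He, ``Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers,'' 2026, arXiv:2607.29525.

\bibitem{Hurault2023} S.~Hurault, A.~Chambolle, A.~Leclaire, and N.~Papadakis, ``A relaxed proximal gradient descent algorithm for convergent plug-and-play with proximal denoiser,'' in \emph{Proc. SSVM}, 2023.

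\bibitem{Hurault2026} S.~Hurault, ``Convergent plug-and-play image restoration with annealed noise levels,'' 2026, arXiv:2609.32393.

\bibitem{Celentano2022} M.~Celentano and A.~Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol.~50, no.~1, 2022.

\bibitem{Tan2026} B.~Tan, A.~Yang, and C.~Rush, ``Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs,'' 2026, arXiv:2608.07432.

\bibitem{Reeves2019} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.

\bibitem{Barbier2019} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, no.~12, 2019.

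\bibitem{Lee2019} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol.~176, 2019.

\bibitem{Donoho2011} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``The noise-sensitivity phase transition in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.

\bibitem{Bayati2012} M.~Bayati and A.~Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, 2012.

\bibitem{Gamarnik2022} D.~Gamarnik and I.~Zadik, ``Sparse high-dimensional linear regression. Estimating squared error and a phase transition,'' \emph{Ann. Statist.}, vol.~50, no.~2, 2022.

\bibitem{Spielman2004} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, no.~3, 2004.

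\bibitem{Celentano2023} M.~Celentano, Z.~Fan, L.~Lin, and S.~Mei, ``Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models,'' 2023, arXiv:2311.08442.

\bibitem{Advani2016} M.~Advani and S.~Ganguli, ``An equivalence between high dimensional Bayes optimal inference and M-estimation,'' in \emph{Proc. NeurIPS}, 2016.

\bibitem{Berthier2020} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, no.~1, 2020.

\bibitem{Davidson2001} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\end{thebibliography}

\end{document}
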